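# Linear Generators for Stochastic Optimizers: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer can run stochastic gradient descent (SGD) in context by choosing its minibatches with a pseudo-random number generator that is linear over $\mathbb F_2$. We ask how large the state of this generator must be for $T$ steps to behave as they would with true randomness. For least squares in arbitrary dimension, with one random bit per step, the answer is $(1+o(1))\log_2T\cdot\log_2\log_2T$ bits. Above this threshold, an explicit linear generator reproduces the law of the prediction. Below it, *every* linear generator has a regression problem on which, for *every* seed, SGD ends almost where it began, although SGD with fair coins solves the problem. We also determine the optimal order of the state size as a function of the accuracy.

## 1. Introduction

Transformers can execute learning algorithms on their prompts, including gradient descent for linear models (Bai et al., 2023). Hataya & Imaizumi (2024) extend this to stochastic algorithms. Their Transformer runs an $\mathbb F_2$-linear generator, such as the Mersenne Twister (Matsumoto & Nishimura, 1998), and uses its outputs to select minibatches. This raises a question that their approximation results do not address: when is SGD driven by such a generator a faithful copy of SGD? The outputs satisfy many linear relations, and such relations are known to bias Monte Carlo simulations (Ferrenberg et al., 1992).

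We answer the question for the square loss. The smallest adequate state has $(1+o(1))\log T\log\log T$ bits. The main result is the lower bound, which assumes nothing about the generator except linearity. The usual attack on a linear generator finds a short parity check among its outputs. For SGD, that attack gives a bias exponentially small in the length of the check, so at constant accuracy it proves only $\Omega(\log T)$. Our attack uses many relations together, and its error tends to the whole distance between the initial point and the solution.

The closest earlier results come from derandomization. Even et al. (1998) showed that $O(\log(1/\epsilon))$-wise independence fools combinatorial rectangles, which covers the mean of noiseless SGD when all updates commute. For noncommuting updates, Hoza et al. (2021) obtained seed length $O(\log T(\log\log T+\log(1/\epsilon)))$ for permutation branching programs of unbounded width with one accepting state. Cohen et al. (2026) and Lee & Viola (2025) obtain shorter seeds for bounded width and for special groups. These permutation models can compute parities, so linear generators cannot fool them in general. To our knowledge, neither of our bounds was known for SGD.

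## 2. Preliminary

### Notation

Logarithms have base 2. Throughout, $T\ge4$ and $\ell=\log\log T$. For real random variables, $W_1(Z,Z')$ is the supremum of $|\mathbb E\psi(Z)-\mathbb E\psi(Z')|$ over 1-Lipschitz $\psi$. The letter $C$ denotes constants that depend only on the parameter $\gamma$ below.

### 2.1. Linear Generators

**Definition 1** (as in Hataya & Imaizumi, 2024). A *linear generator* with $k$ state bits and $b$ output bits consists of $A\in\mathbb F_2^{k\times k}$ and $B\in\mathbb F_2^{b\times k}$. From a uniform seed $s\in\mathbb F_2^k$, it outputs $o_t=BA^ts$ for $t=1,\dots,T$.

### 2.2. In-context Stochastic Gradient Descent

An *instance* consists of a finite dataset in $\mathbb R^d\times\mathbb R$, step sizes $\eta_t>0$, and rules $\mathcal B_t$ that assign a minibatch to each output. SGD starts at $w_0=0$ and iterates

$$w_t=w_{t-1}-\eta_t\nabla L_{\mathcal B_t(o_t)}(w_{t-1}),\qquad L_{\mathcal B}(w)=\frac1{2|\mathcal B|}\sum_{(x,y)\in\mathcal B}(w^\top x-y)^2 .$$

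Its prediction at a test point $x_*$ is $x_*^\top w_T$. We fix $\gamma\in[1,2)$ and assume $\eta_t\nabla^2L_{\mathcal B_t(o)}\preceq\gamma I$ for all $t$ and $o$. An instance is *realizable* if some $w^\circ$ fits every label exactly. We write $w_T'$ for the final iterate when the outputs are independent and uniform.

Our statements concern this optimizer. They transfer to any Transformer whose prediction is within $\delta$ of $x_*^\top w_T$ for every output sequence, since distances between predictive means or laws then change by at most $2\delta$.

### 2.3. Generators with Bounded Independence

We use the following classical construction.

**Theorem 1** (dual BCH generator; see Alon et al., 1986). *Let $r=\lceil\log(T+1)\rceil$, and let $\omega$ generate $\mathbb F_{2^r}^\times$. For independent uniform $a_1,\dots,a_h\in\mathbb F_{2^r}$, the bits*

$$o_t=\operatorname{Tr}\sum_{j=1}^ha_j\omega^{(2j-1)t},\qquad 1\le t\le T,$$

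*are uniform and $2h$-wise independent.*

This is a linear generator with $hr$ state bits. For $b$-bit outputs, enlarge $r$ to at least $b$ and output $b$ binary coordinates of $\sum_{j=1}^{2h}a_j\omega^{jt}$. By the Vandermonde determinant, this gives $2h$-wise independence with $2hr$ state bits.

## 3. Generators That Reproduce SGD

In this section, $q\ge1$ is an integer, $h=\lceil\ell\rceil+q$, and the outputs are uniform and $2h$-wise independent. The bounds do not depend on the dimension, the size of the dataset, or the condition number.

**Theorem 2** (Reproducing Two Moments). *Suppose that $\mathbb E\nabla L_{\mathcal B_t(o_t)}(w^\circ)=0$ for every $t$, and put*

$$R^2=\|w^\circ\|^2+\sum_t\eta_t^2\,\mathbb E\|\nabla L_{\mathcal B_t(o_t)}(w^\circ)\|^2 .$$

*Then $\|\mathbb Ew_T-\mathbb Ew_T'\|\le Cq(\gamma/2)^{q/2}R$. The second moment matrices of $w_T-w^\circ$ and $w_T'-w^\circ$ differ by at most $Cq(\gamma/2)^{q/2}R^2$ in trace norm.*

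The hypothesis holds for realizable instances. It also holds for arbitrary labels under uniform sampling, with $w^\circ$ a least-squares solution.

**Theorem 3** (Reproducing the Law). *For any $w^\circ$, put $\bar R^2=\|w^\circ\|^2+\sum_t\eta_t\max_oL_{\mathcal B_t(o)}(w^\circ)$. Then*

$$W_1(x_*^\top w_T,\;x_*^\top w_T')\le C\bar R\|x_*\|/q .$$

## 4. Every Smaller Generator Fails

**Theorem 4** (Failure for Every Seed). *Let $T$ be sufficiently large. For every linear generator with*

$$k\le(\ell-6\log\ell)\log T,$$

*there is a realizable instance with $\gamma=1$ and $\|w^\circ\|=1$, whose rules read only the first bit of each output, such that*

$$\|w_T\|\le\frac1{\log T}\quad\text{for every seed},\qquad\text{whereas}\qquad\mathbb E\|w_T'-w^\circ\|^2\le\frac1{\log T}.$$

Consider realizable instances with $\gamma=1$ and $\|w^\circ\|=\|x_*\|=1$. Let $k_{\rm mean}(T,\epsilon)$ be the least state size of a linear generator with one-bit outputs that reproduces the mean prediction within $\epsilon$ on all of them. Define $k_{\rm law}(T,\epsilon)$ in the same way using $W_1$.

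**Corollary 1** (Optimal State Size). *For fixed $\epsilon\in(0,1)$, both quantities equal $(1+o(1))\log T\log\log T$. Uniformly for large $T$ and $T^{-1/2}\le\epsilon\le1/2$,*

$$k_{\rm mean}=\Theta\big(\log T\,(\ell+\log(1/\epsilon))\big),\qquad k_{\rm law}=\Theta\big(\log T\,(\ell+1/\epsilon)\big).$$

**Remark 1.** For outputs of $b\le\log T$ bits and fixed accuracy, the same theorems place the threshold between $(1-o(1))\ell\log T$ and $(2+o(1))\ell\log T$.

**Remark 2.** The endpoint $\gamma=2$, which Hataya & Imaizumi allow, behaves differently. If $k<T$, some nonempty set of first output bits always has even sum. Take $d=1$. At those times, let bit 1 reflect $w$ about $w^\circ$, and let all other steps do nothing. Then $w_T=0$, while $\mathbb Ew_T'=w^\circ$. At the endpoint, therefore, $T$ state bits are necessary.

## 5. Proof Outline

Complete proofs are in the appendix.

**Proof outline of Theorem 2** We approximate the iterate by a sum of functions of fewer than $q$ outputs, using the expansion of Aguech et al. (2000) and Bach & Moulines (2013). The difficulty is to bound the remainder without independence. We measure its correlation with the current output at each level of the Hoeffding (1948) decomposition. This quantity is at most $T$ at level $h$, and descending one level essentially takes its square root. After $\log\log T$ levels, the dependence on $T$ disappears.

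**Proof outline of Theorem 3** Tensor powers of SGD satisfy the same kind of recursion, so all moments nearly agree. Polynomial approximation then bounds $W_1$, as in Kong & Valiant (2017).

**Proof outline of Theorem 4** We regard the squared Fourier coefficients of the iterate, as a function of the seed, as mass on $\mathbb F_2^k$. A step can move mass along an edge with little loss if much more mass rests at both ends. This is the familiar dragging of a vector by nearby projections (Aharonov & Vardi, 1980; Kopecká & Paszkiewicz, 2017).

The resting mass must itself be moved into place, which leads to a recursion. Routing through random intermediate points, an idea of Valiant (1982), makes each level about $T$ times more diffuse than the last. Thus $k/\log T$ levels suffice. Each level squares the total mass, so about $\log\log T$ levels are affordable. Finally, we omit the small auxiliary vector that the construction needs at the start, as is done with catalysts in quantum query algorithms (Belovs & Yolcu, 2023).

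## 6. Conclusion and Discussion

A linear generator needs about $\log\log T$ words of $\log T$ bits to replace true randomness in least-squares SGD, and the dual BCH generator is asymptotically optimal for one-bit outputs. A large state is not sufficient by itself. In particular, Theorems 2 and 3 do not certify the Mersenne Twister, whose equidistribution guarantee concerns consecutive outputs.

The lower bound is asymptotic and worst-case. Its instances have dimension and minibatch size $T^{O(\log\log T)}$, and the two available minibatches change with the step. We do not determine the optimal state size for a fixed uniform selection rule, for nonlinear generators, or for Adam.

## Appendix

### A. Proof of Theorem 2

The vector $v_t=w_t-w^\circ$ satisfies

$$v_t=(I-Q_t)v_{t-1}+b_t,\qquad 0\preceq Q_t\preceq\gamma I,\qquad\mathbb Eb_t=0,\tag{1}$$

where $Q_t$ and $b_t$ are functions of $o_t$, and $v_0$ is deterministic. The proof uses only (1). In this section, norms and inner products of random vectors are those of $L^2$, so $R^2=\|v_0\|^2+\sum_t\|b_t\|^2$. Put $\rho=\gamma/2$, $H_t=\mathbb EQ_t$ and $\Delta_t=Q_t-H_t$.

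For $S\subseteq\{1,\dots,T\}$ with $|S|\le h$, let $\mathcal V_S$ consist of the vector-valued functions of $(o_t)_{t\in S}$ whose average over any one argument vanishes. These spaces are mutually orthogonal by $2h$-wise independence. Let $\Pi_S$ be the orthogonal projection onto $\mathcal V_S$.

Suppose that $j<h$ and $u\in\bigoplus_{|S|=j,\,t\notin S}\mathcal V_S$. Then $\Delta_tu\in\bigoplus_{|S|=j+1,\,t\in S}\mathcal V_S$. By $(2j+1)$-wise independence and $\mathbb E\Delta_t^2\preceq\gamma H_t-H_t^2$,

$$\langle u,Q_tu\rangle=\langle u,H_tu\rangle,\qquad\|\Delta_tu\|^2\le\rho\langle u,(2H_t-H_t^2)u\rangle.\tag{2}$$

**Step 1: expansion.** Set $p_0^0=v_0$, $f_t^0=0$, and $p_0^j=0$ for $j\ge1$. Define

$$p_t^j=(I-H_t)p_{t-1}^j+f_t^j,\qquad f_t^1=b_t-\Delta_tp_{t-1}^0,\qquad f_t^{j+1}=-\Delta_tp_{t-1}^j\quad(j\ge1).$$

For $1\le j\le q$, the vector $f_t^j$ lies in the sum of the $\mathcal V_S$ with $|S|=j$ and $\max S=t$. It is therefore orthogonal to $(I-H_t)p_{t-1}^j$. With $\Phi_j=\sum_t\|f_t^j\|^2$, telescoping gives

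$$\|p_T^j\|^2+\sum_t\langle p_{t-1}^j,(2H_t-H_t^2)p_{t-1}^j\rangle=\|p_0^j\|^2+\Phi_j,\qquad 0\le j\le q.$$

By (2), $\Phi_1\le2R^2$ and $\Phi_{j+1}\le\rho\Phi_j$ for $1\le j<q$. Hence $\Phi:=\Phi_q\le2\rho^{q-1}R^2$, and $P_t=\sum_{j<q}p_t^j$ satisfies $\|P_T\|\le CR$. Writing $f_t=f_t^q$, the remainder $e_t=v_t-P_t$ obeys

$$e_t=(I-Q_t)e_{t-1}+f_t,\qquad e_0=0.$$

**Step 2: energy.** Define

$$\mathcal E=\max_t\|e_t\|^2+\sum_t\|Q_t^{1/2}e_{t-1}\|^2+\Phi,$$

$$F_j=\sum_t\sum_{|S|=j,\,t\notin S}\|H_t^{1/2}\Pi_Se_{t-1}\|^2,\qquad G_j=\sum_t\sum_{|S|=j,\,t\in S}\|\Pi_Se_{t-1}\|^2.$$

We may assume $\mathcal E>0$. Expanding the square gives

$$\|e_t\|^2\le\|e_{t-1}\|^2-(2-\gamma)\|Q_t^{1/2}e_{t-1}\|^2+2|\langle e_{t-1},f_t\rangle|+2\|Q_te_{t-1}\|\|f_t\|+\|f_t\|^2.$$

Sum over initial segments of time and apply Cauchy–Schwarz to obtain

$$\mathcal E\le C\big(\sqrt{G_q\Phi}+\sqrt{\mathcal E\Phi}\big).\tag{3}$$

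**Step 3: descending through the levels.** Let $q\le j<h$ and $u_t=\sum_{|S|=j,\,t\notin S}\Pi_Se_{t-1}$. Since $H_t$ preserves each $\mathcal V_S$, (2) gives

$$F_j=\sum_t\langle e_{t-1},Q_tu_t\rangle-\sum_t\langle e_{t-1},\Delta_tu_t\rangle\le\sqrt{\mathcal EF_j}+\sqrt{2G_{j+1}F_j}.$$

Therefore

$$\sqrt{F_j}\le\sqrt{\mathcal E}+\sqrt{2G_{j+1}}.\tag{4}$$

Next let $\delta_t=e_t-e_{t-1}=f_t-Q_te_{t-1}$, so that $\sum_t\|\delta_t\|^2\le4\mathcal E$. Each set $S$ occurs $j$ times in $G_j$, and $e_0=0$. Thus

$$G_j\le j\sum_{|S|=j}\max_t\|\Pi_Se_t\|^2\le j\sum_t\sum_{|S|=j}\big(2|\langle\Pi_Se_{t-1},\delta_t\rangle|+\|\Pi_S\delta_t\|^2\big).$$

In the last double sum, the squared norms contribute at most $4\mathcal E$. The inner products with $t\in S$ contribute at most $4\sqrt{G_j\mathcal E}$.

If $t\notin S$, then $f_t\perp\mathcal V_S$. For fixed $t$, the remaining terms therefore sum to $2\langle\tilde u_t,Q_te_{t-1}\rangle$, where $\tilde u_t$ is $u_t$ with suitable signs on its summands. By (2), $\sum_t\|Q_t^{1/2}\tilde u_t\|^2=F_j$. So these terms contribute at most $2\sqrt{F_j\mathcal E}$ in total.

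Put $y_j=G_j/\mathcal E$. Using (4), we have $y_j\le j(6+4\sqrt{y_j}+2\sqrt{2y_{j+1}})$. Since $4j\sqrt{y_j}\le y_j/2+8j^2$,

$$y_j\le28j^2+6j\sqrt{y_{j+1}}.$$

Bessel's inequality gives $y_h\le T$. Downward induction now gives $y_j\le200j^2T^{2^{j-h}}$, because $28+12\sqrt{200}<200$. As $h-q\ge\log\log T$, we conclude that $G_q\le400q^2\mathcal E$.

**Step 4: conclusion.** By (3), $\mathcal E\le Cq^2\Phi$. Hence $\|v_T-P_T\|\le Cq\rho^{q/2}R$. This also holds for independent outputs, with the same function $P_T$.

Since $P_T$ is a sum of functions of fewer than $q$ outputs, its first two moments agree under the two laws. This proves the bound on means. The second claim follows from $\|\mathbb E(v_Tv_T^\top-P_TP_T^\top)\|_{\rm tr}\le2\|P_T\|\|e_T\|+\|e_T\|^2$. $\square$

### B. Proof of Theorem 3

Write the update of $v_t=w_t-w^\circ$ as $v_t=v_{t-1}-X_t^\top(X_tv_{t-1}-r_t)$. Here $X_t$ and $r_t$ are the minibatch design matrix and the residual of $w^\circ$, both scaled by $(\eta_t/|\mathcal B_t(o_t)|)^{1/2}$. Thus $\|X_t\|^2\le\gamma$ and $\|r_t\|^2=2\eta_tL_{\mathcal B_t(o_t)}(w^\circ)$.

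Append $T$ coordinates to $v$. Initialize the $t$th of them at $\alpha_t=(2\max_o\|r_t\|^2/(2-\gamma))^{1/2}$. Extend $X_t$ by the column $-r_t/\alpha_t$ in that coordinate, with $0/0=0$, and by zeros in the other new coordinates.

The $t$th new coordinate is untouched before step $t$. Hence $\tilde v_t=(I-\tilde X_t^\top\tilde X_t)\tilde v_{t-1}$ agrees with $v_t$ in the original coordinates. Moreover, $\|\tilde v_0\|\le C\bar R$ and $\|\tilde X_t\|^2\le\gamma':=1+\gamma/2<2$.

The interval $[1-\gamma',1]$ is closed under multiplication. So every tensor power $\tilde v_t^{\otimes n}$ satisfies (1) with parameter $\gamma'$ and $b_t=0$. We may assume that $x_*$ and $\tilde v_0$ are nonzero. By Appendix A, every moment of

$$Z=\frac{x_*^\top v_T}{\|x_*\|\|\tilde v_0\|}\in[-1,1]$$

is within $\delta=Cq(\gamma'/2)^{q/2}$ of the same moment of its counterpart $Z'$ under independent outputs.

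Let $\psi$ be 1-Lipschitz with $\psi(0)=0$. Jackson's theorem provides a polynomial of degree at most $m$ within $C/m$ of $\psi$ on $[-1,1]$. Its Chebyshev coefficients are bounded by $C$. The absolute coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. Consequently $W_1(Z,Z')\le C/m+C3^m\delta$. Take $m=\lceil c_\gamma q\rceil$ with $c_\gamma>0$ sufficiently small, and rescale. $\square$

### C. Proof of Theorem 4

By adding unused state bits, assume $k=\lfloor(\ell-6\log\ell)\log T\rfloor$. The first bit of $o_t$ is $\langle g_t,s\rangle$ for some $g_t\in\mathbb F_2^k$. We use $g_1,\dots,g_{T-1}$ and keep step $T$ for a final projection. Put

$$a=2^{\lceil8\ell\rceil},\quad D=\lfloor\ell-5\log\ell\rfloor,\quad M_j=a^{2^{j+1}-1},\quad K=M_D^2,$$

$$c=\ell^2\log(4K),\quad\tau=T^{1/\ell},\quad N=\lceil T/\tau^2\rceil.$$

Then $M_0=a$ and $M_{j+1}=aM_j^2$. Also $\log K=O(\ell^{-4}\log T)$ and $c=O(\ell^{-2}\log T)$. For large $T$, therefore,

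$$2k^5\le a\le K,\qquad K=\tau^{o(1)},\qquad2^c=\tau^{o(1)}.\tag{5}$$

**Step 1: reduction to a transport problem.** Call the elements of $\mathbb F_2^k$ *sites*. If $g_t\ne0$, the *edges* at time $t$ are the disjoint pairs $\{u,u+g_t\}$.

A *schedule* is a finite collection of packets of positive mass, which may start at any sites. At each time $t<T$, a packet either rests or crosses the edge at its site. At certain times, called *contacts*, resting mass $a$ at the site $g_t$ is reserved.

Let $\varphi_t(e)$ be the total mass that crosses $e$ at time $t$. Let $r_t(u)$ be the unreserved mass resting at $u$. The *cost* of the schedule is

$$\text{total mass}+\sum_{t,e:\ \varphi_t(e)>0}\frac{\varphi_t(e)^2}{\min_{u\in e}r_t(u)}.\tag{6}$$

**Lemma 1.** *If there is a schedule with $K$ contacts and cost at most $2K$, then Theorem 4 holds.*

*Proof.* Use a distinguished unit vector $e_0$ and three coordinates per site, called its edge, contact and idle coordinates. Thus $d=3\cdot2^k+1$. Let $\chi_u=(-1)^{\langle u,s\rangle}$, and let $\zeta_t$ be $1$ or $-1$ as the first bit of $o_t$ is $0$ or $1$. Under the generator, $\zeta_t=\chi_{g_t}$.

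We construct maps $P_t(\zeta_t)O_t$, where $P_t(\pm1)$ are orthogonal projections and $O_t$ is an orthogonal matrix fixing $e_0$. We also construct a reference trajectory of these maps for each seed. In it, the $e_0$ coordinate always equals $(K\sqrt a)^{1/2}$. Every coordinate at site $u$ has the form $\chi_u\sqrt E$, where its *energy* $E$ does not depend on the seed.

The total energy at $u$ will be the packet mass there plus all surcharges, defined below, that remain to be paid at $u$. An orthogonal $3\times3$ block can redistribute this energy arbitrarily among the three coordinates, for all seeds at once. These blocks form $O_t$.

Consider an edge $e=\{u,u'\}$ with net flow $\varphi>0$ from $u$ to $u'$. Put

$$r=\min\{r_t(u),r_t(u')\},\qquad\lambda=1+\frac{\varphi^2}{4r(r+\varphi)}.$$

Let $O_t$ place energies $\lambda(r+\varphi)$ and $\lambda r$ in the edge coordinates of $u$ and $u'$. In their plane, let $P_t(\zeta_t)$ project onto the line through $(\sqrt r,\zeta_t\sqrt{r+\varphi})$. Since $\zeta_t=\chi_u\chi_{u'}$, the result is exactly $(\chi_u\sqrt r,\chi_{u'}\sqrt{r+\varphi})$. This realizes the flow, with surcharges $(\lambda-1)(r+\varphi)$ at $u$ and $(\lambda-1)r$ at $u'$. Their sum is at most $\varphi_t(e)^2/r$.

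At a contact, let $O_t$ also place energy $a$ in the contact coordinate of $g_t$. In the plane of $e_0$ and that coordinate, project onto the line through $(\cos\theta,\zeta_t\sin\theta)$, where $\theta\in(0,\pi/2)$ and $\tan^2\theta=\sqrt a/K$. This leaves the reference trajectory unchanged. On all remaining coordinates, $P_t$ is the identity. At time $T$, take $O_T=I$ and project onto $e_0$.

The reference trajectory starts at $(K\sqrt a)^{1/2}e_0$ plus a vector of squared norm at most the cost. All the maps are linear contractions. So the trajectory that starts at $e_0$ ends at $pe_0$, where for every seed

$$|p-1|\le\Big(\frac{2K}{K\sqrt a}\Big)^{1/2}\le\frac1{\log T}.$$

Now start at $e_0$ with independent signs. Just before a contact projection, let $p$ and $z$ be the two coordinates involved. They are independent of $\zeta_t$. The projection replaces $p$ by $p\cos^2\theta+\zeta_tz\sin\theta\cos\theta$, whose mean square is

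$$\cos^4\theta\;\mathbb Ep^2+\sin^2\theta\cos^2\theta\;\mathbb Ez^2.$$

It also decreases the expected squared norm by $\mathbb E(p\sin\theta-\zeta_tz\cos\theta)^2\ge\cos^2\theta\,\mathbb Ez^2$. These decreases sum to at most 1. The final value of $p$ therefore satisfies

$$\mathbb Ep^2\le\cos^{4K}\theta+\sin^2\theta\le\frac1{2\sqrt a}+\frac{\sqrt a}K\le\frac1{\log T}.$$

It remains to express the process as SGD. Multiply the state at time $t$ by $U_t^\top$, where $U_t=O_t\cdots O_1$. This fixes $e_0$ and turns step $t$ into the orthogonal projection $I-Q_t=U_t^\top P_t(\zeta_t)U_t$. Set $\eta_t=1$ and $w^\circ=-e_0$. For each $t$ and each sign, take as the minibatch the $d$ columns $x$ of $\sqrt d\,Q_t$, with labels $x^\top w^\circ$. Its Hessian is $Q_t$. Hence $w_t-w^\circ$ follows our process, and the final iterate is $(p-1)e_0$. $\square$

**Step 2: structure in an arbitrary generator.**

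**Lemma 2.** *There are a subspace $W\subseteq\mathbb F_2^k$, subspaces $V_1,\dots,V_K\subseteq W$ of codimension at most $c$ in $W$, and $K$ sets of times, called blocks, with the following properties. Each block lies entirely before the next. Block $b$ contains $N$ disjoint sets of times whose vectors $g_t$ form bases of $V_b$. It also contains a time $t_b$ with $g_{t_b}\in V_b$.*

*Proof.* Choose $W$ to maximize $|S|\,2^{-\dim W/\ell^2}$, where $S=\{t<T:g_t\in W\}$. Comparison with the whole space gives $|S|\ge(T-1)/\tau$. By maximality, the vectors of any $|S|/(4K)$ or more times in $S$ span a subspace of codimension at most $c$ in $W$.

Split $S$ into $K$ consecutive blocks of size at least $|S|/(2K)$. In each block, remove a basis of the span of the remaining vectors, and repeat for $N(k+1)$ rounds. By (5), at most $Nk(k+1)\le|S|/(4K)$ times are removed. So all these spans have codimension at most $c$. They form a decreasing chain, so some $N$ of them coincide. Call this space $V_b$, and let $t_b$ be any time that was not removed. $\square$

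For an interval $J$ of blocks, write $V_J=\sum_{b\in J}V_b$.

**Step 3: routing with small flows.**

**Lemma 3.** *Let $J$ contain at least two blocks. Let $\mu,\mu'$ be measures on $V_J$, each of total mass $M$ and with all atoms at most $\kappa$. Then packets can carry $\mu$ to $\mu'$ during $J$, staying in $V_J$, so that each packet moves at most $k^2$ times and the mass crossing any edge at any time is at most $2\cdot8^c\kappa/N$.*

*Proof.* Choose $n$ blocks of $J$, with $2\le n\le k$, whose spaces sum to $V_J$. Call these spaces $Y_1,\dots,Y_n$ in time order. We describe a random path, and give each path mass $M$ times its probability.

Draw $u,u'$ independently from $\mu/M$ and $\mu'/M$. Write $u+u'=\sum_id_i$ with $d_i\in Y_i$, by a fixed rule. For $1\le i<n$, draw $z_i$ independently and uniformly from $Y_i\cap Y_{i+1}$. Set $z_0=z_n=0$. In the $i$th chosen block, move by $\delta_i=d_i+z_{i-1}+z_i\in Y_i$. To do so, pick one of the block's $N$ bases uniformly and independently, and cross at the times that occur in the expansion of $\delta_i$.

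The position after this block is $X_i=u+d_1+\dots+d_i+z_i$. In particular, $X_0=u$ and $X_n=u'$. Since $\kappa\ge M/|W|$ and $Y_i\cap Y_{i+1}$ has codimension at most $2c$ in $W$, every $X_i$ has atoms at most $4^c\kappa/M$.

For $i<n$, the randomness of $z_i$ shows that $\delta_i$ has conditional atoms at most $2^c/|Y_i|$ given $X_{i-1}$. Hence

$$\Pr(X_{i-1}=x,\ \delta_i=y)\le\frac{8^c\kappa}{M|Y_i|}.$$

The same bound holds for $i=n$: condition on $X_n=X_{n-1}+\delta_n$ and use $z_{n-1}$.

Fix a basis of the $i$th block and a time $t$ in it. If this basis is chosen, the position just before $t$ is $X_{i-1}$ plus a function of $\delta_i$. Summing over $y\in Y_i$ shows that this position has atoms at most $8^c\kappa/M$. The basis is chosen with probability $1/N$, and an edge has two ends. $\square$

**Step 4: the schedule.** Put $L_j=M_j/a$. A *level-$j$ interval* is any interval of $L_j$ consecutive blocks, so there are at most $K$ of them. For $0\le j\le D$, we assign to each level-$j$ interval $I$ a measure $\mu_I$ on $V_I$, called its *stock*. The stock consists of packets that rest throughout $I$. Stocks of overlapping intervals use different packets. For $j<D$, the total mass of $\mu_I$ will be exactly $M_j$.

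At level 0, the stock of block $b$ is mass $a$ at $g_{t_b}$. It is reserved for a contact at time $t_b$. This gives $K$ contacts.

Suppose that the stocks of level $j<D$ are defined. For a level-$(j+1)$ interval $J$, let $I^-$ and $I^+$ be the level-$j$ intervals immediately before and after it. Call $J$ *good* if both exist and $V_{I^-}+V_{I^+}\subseteq V_J$. If $J$ is good, use Lemma 3 to carry $\mu_{I^-}$ to $\mu_{I^+}$ during $J$, splitting packets as needed. With $m_j=k^3M_j$, define

$$\nu_J(u)=m_j\max_t\,\big(\text{mass of this route crossing the edge at }u\text{ at time }t\big).$$

If $J$ is not good, set $\nu_J=0$. In either case, $\nu_J$ is supported on $V_J$, and by (5) its mass is at most $2k^2M_jm_j\le M_{j+1}$.

If $j+1<D$, obtain $\mu_J$ by adding uniform mass on $V_J$ to $\nu_J$ until the total is $M_{j+1}$. If $j+1=D$, take $\mu_J=\nu_J$.

Each stock has at most one incoming route and at most one outgoing route. A stock without an incoming route consists of new packets that rest there from time 0. Packets without an outgoing route stay where they are. This defines the schedule. We bound its cost in three parts.

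*Crossings.* Suppose that several routes send masses $\varphi_i$ across the same edge at the same time. Let $m_{(i)}$ be the value of $m_j$ for route $i$. The stocks of their intervals provide unreserved resting mass at least $\sum_im_{(i)}\varphi_i$ at both ends. By Cauchy–Schwarz,

$$\frac{(\sum_i\varphi_i)^2}{\sum_im_{(i)}\varphi_i}\le\sum_i\frac{\varphi_i}{m_{(i)}}.$$

Each route thus contributes at most $k^2M_j/m_j=1/k$ to the sum in (6). The total is at most $DK/k=o(K)$.

*New packets at levels $j<D$.* We count the intervals $I^+$ without an incoming route. At most $2L_{j+1}$ of them are too early for $J$ and $I^-$ to exist.

For the others, let $J$ end at block $p$, and consider a range $p_0\le p<p_0+L_{j+1}$. In this range, $J\supseteq(p_0,p]$. So $V_{I^+}\not\subseteq V_J$ implies $V_{(p_0,p+L_j]}\ne V_{(p_0,p]}$. The chain $V_{(p_0,p]}$ increases at most $k$ times, and each increase accounts for at most $L_j$ values of $p$. Summing over ranges, the inclusion fails for at most $2kKL_j/L_{j+1}$ intervals. Reversing time gives the same count for $I^-$.

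Since $M_jL_j/L_{j+1}=1/a$ and $L_{j+1}=M_j^2$, the new packets at these levels have mass at most

$$\sum_{j<D}\Big(2M_j^3+\frac{4kK}a\Big)=o(K).$$

*New packets at level $D$.* Let $\kappa_j$ be the largest atom of any level-$j$ stock, and put $\beta=2\cdot8^cK/N$. By (5), $\beta\le\tau^3/T\le1/2$. Since $m_j\le K$, Lemma 3 bounds the atoms of $\nu_J$ at level $j+1$ by $\beta\kappa_j$. The added uniform mass has atoms at most $2^cK/|W|$. Starting from $\kappa_0=a$, we obtain

$$\kappa_j\le\beta^ja+\frac{2^{c+1}K}{|W|}.$$

Each level-$D$ stock therefore has mass at most

$$|W|\,\beta\,\kappa_{D-1}\le2^k\beta^Da+2^{c+1}K\beta.$$

The second term tends to 0 by (5). The first also tends to 0, because $\beta^D\le T^{3-D}$ and $2^k\le T^{D+1-\log\ell}$. So the level-$D$ stocks have total mass $o(K)$.

The cost is thus at most $2K$ for large $T$, and Lemma 1 completes the proof. $\square$

### D. Proof of Corollary 1

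Theorem 1 supplies a generator with $(\lceil\ell\rceil+q)\lceil\log(T+1)\rceil$ state bits. For the upper bounds, take $q=O(\log(2/\epsilon))$ in Theorem 2 and $q=O(1/\epsilon)$ in Theorem 3.

In Theorem 4, take $x_*=w^\circ$. The mean predictions then differ by $1-o(1)$, and $W_1$ is at least this difference. This proves the statement for fixed $\epsilon$, and the lower bound $\Omega(\ell\log T)$ for all $\epsilon\le1/2$.

It remains to prove the terms involving $\epsilon$. If $\binom Th>2^k$, two sets of $h$ vectors $g_t$ have the same sum. Hence some $n$ output bits, with $1\le n\le2h$, always have even sum. Let all other steps do nothing, and consider two instances.

For the mean, take $d=1$ and fix a pattern of odd sum on these $n$ bits. Each of the $n$ steps does nothing if its bit matches the pattern, and sets $w=w^\circ$ otherwise. The generator never produces the pattern, so the mean predictions differ by $2^{-n}\ge4^{-h}$.

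For the law, take $d=n$ and $w^\circ=x_*=n^{-1/2}(1,\dots,1)$. The $i$th of the $n$ steps fits coordinate $i$ exactly if its bit is 1, and does nothing otherwise. The prediction is the fraction of these bits equal to 1. Its distance to $(2/n)\mathbb Z$ is always 0 under the generator, and has mean $1/(2n)$ under independence. So $W_1\ge1/(4h)$.

Accuracy $\epsilon$ therefore forces $k\ge\log\binom Th$ for every positive integer $h<\frac12\log(1/\epsilon)$ in the first case, and for every positive integer $h<1/(4\epsilon)$ in the second. In both cases $h\le\sqrt T$, so $\log\binom Th\ge\frac h2\log T$. Together with the bound $\Omega(\ell\log T)$, this proves the corollary. $\square$
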